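# On Overlapping Acyclicity Constraints in Role Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Role constraints describe a heap by fields, slots, identities and acyclicities. Kuncak and Rinard embedded the first three in two-variable logic with counting. We study how much of the fourth can be added, for the problem of whether given role definitions have a finite heap with exactly one root object.

We show that this problem is undecidable with three fields $f,g,h$, no identities, and just the two declarations `acyclic f,g` and `acyclic f,h`. For definitions without identities, this pattern is the only obstruction. If any two permitted declarations are nested or disjoint, the problem is Ackermann-complete, or NP-complete when no declaration has more than one field.

The Ackermann upper bound extends to all of two-variable role logic, identities included, provided that the relations declared acyclic have bounded degree and that any two of them are nested or never join the same two objects.

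**Keywords:** Role Logic, Shape Analysis, Acyclicity, Two-Variable Logic with Counting, Undecidability, Vector Addition Systems

## 1 Introduction

Role analysis [2] specifies linked data structures using four kinds of constraints. In [1, Section 6], Kuncak and Rinard translate fields into records, slots into inverse records, and identities into inclusions between relations. These three kinds thereby fall inside the role logic $RL^2$, which has the expressive power of two-variable logic with counting $C^2$ [3] and is decidable [4]. Acyclicities are carried through the translation unchanged, and a footnote sets them aside as not first-order.

**The fourth constraint.** A property that is not first-order may still be harmless. Finite satisfiability of $C^2$ remains decidable with two forests [15] or with one linear order [6], so one might hope to complete the translation of [1] inside a larger decidable logic. We show that this is impossible for any logic that can also say that there is exactly one root object, as $RL^2$ can.

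**Overlapping declarations.** Two sets of fields *cross* if they intersect and neither contains the other. A family without crossing sets is *laminar*. Crossing declarations let two lists traverse the same objects in different orders while agreeing on the order of certain sublists, and this suffices for undecidability. Laminar declarations let us build a heap one strongly connected component at a time, using counters with nested zero tests.

**Contributions.** All heaps and models in this paper are finite.

1. We show that satisfiability of role definitions with exactly one root is undecidable as soon as two crossing sets may be declared acyclic (Theorem 7). The construction uses three injective fields and no identities.
2. For definitions without identities, we classify every finite family of permitted declarations as NP-complete, Ackermann-complete or undecidable (Theorem 14).
3. We extend all of $RL^2$ with any number of laminar acyclicity constraints of bounded degree, and show that satisfiability is Ackermann-complete (Theorem 17).

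**Outline.** Section 2 reviews role constraints and Section 3 restates them in terms of graphs with ports. Section 4 treats crossing declarations, Section 5 laminar ones, and Section 6 the full logic $RL^2$. Section 7 examines the assumptions of the classification. Section 8 discusses related work and Section 9 concludes. The Appendix proves the lemmas behind the upper bounds.

## 2 Role Constraints with Acyclicity

We use the syntax of [1, Figure 4] and the meaning of acyclicity from [2]. A *specification* has a finite set $R$ of roles, one of which is the *root*. A *heap* is a finite graph whose objects each have one role and whose edges are labelled with fields. The definition of a role $r$ constrains each object $o$ of that role as follows, where the $S_i$ are subsets of $R$.

- **fields** $f_1{:}S_1,\dots,f_n{:}S_n$, with the $f_i$ distinct. For each $i$, the object $o$ has exactly one outgoing $f_i$-edge, and its target has a role in $S_i$. There are no other outgoing edges. (A null field is an absent edge.)
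- **slots** $S_1.f_1,\dots,S_m.f_m$. The incoming edges of $o$ are in bijection with the slots, so that the edge in slot $i$ has label $f_i$ and a source with role in $S_i$.
- **identities** $f.g,\dots$ For each listed pair, $f(o,o')$ implies $g(o',o)$.
- **acyclic** $P$, for one possibly empty set $P$ of fields. No cycle through $o$ has all its labels in $P$.

Cycles are directed, and loops count as cycles. A specification is *satisfiable* if some heap meets these constraints and has exactly one object of the root role.

**Example 1.** The sparse matrix in the long version of [2] declares `acyclic right,down`, and the skip list declares `acyclic one,two`. Each uses a single set of two fields and no identities.

For a finite family $\mathcal H$ of finite sets of fields, let $\mathrm{Sat}(\mathcal H)$ be the satisfiability problem for specifications without identities whose nonempty acyclicity sets belong to $\mathcal H$. Any number of other fields may be used.

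**A note on spatial conjunction.** The semantics above lets two fields share a target. It corresponds to treating role names as non-splittable [1, Section 8.1]. If spatial conjunction splits role names too, a record also requires distinct targets and an inverse record requires distinct sources. Our undecidability and Ackermann-hardness results for $\mathrm{Sat}(\mathcal H)$ hold under both readings, because the heaps of Lemma 3 have no parallel edges.

## 3 Wirings

A *port system* consists of a finite set $T$ of *types* and a finite set $V$ of *kinds*. Each kind $v$ has multisets $\mathrm{in}(v),\mathrm{out}(v)\in\mathbb N^T$ of *in-ports* and *out-ports*.

A *fragment* is a finite directed multigraph, loops allowed, whose vertices have kinds and whose edges have types. An edge of type $t$ occupies an out-port of type $t$ at its source and an in-port of type $t$ at its target. No port is occupied twice. A *wiring* is a fragment with no free ports.

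A *condition* $i$ is a triple $(X_i,T_i,U_i)$ with $X_i\subseteq V$ and $U_i\subseteq T_i\subseteq T$. Its *digraph* in a fragment consists of the edges with types in $T_i$ and the reversals of the edges with types in $U_i$. The fragment *satisfies* $i$ if no vertex with kind in $X_i$ lies on a cycle of this digraph. The sets $U_i$ account for relations that hold in both directions, which arise in Section 6.

A list of conditions is *laminar* if, for all $i$ and $j$, either $T_i\cap T_j=\emptyset$, or one of the pairs $(T_i,U_i)$, $(T_j,U_j)$ is componentwise contained in the other.

An instance of the *wiring problem* consists of a port system, conditions, and *count requirements*. A count requirement says that exactly $c$, or at least $c$, vertices have kinds in a given set. The question is whether some wiring meets all conditions and requirements.

**Lemma 2.** *A specification without identities translates in exponential time into an equivalent instance of the wiring problem, with one condition for each declared set and with all $U_i$ empty. If the declared sets are laminar, so are the conditions.*

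*Proof.* The types are the triples (source role, field, target role). A kind is a role together with a permitted target role for each field and a permitted source role for each slot. These choices determine its ports. For each declared set $P$, take the condition formed by the kinds whose role declares $P$ and the types whose field is in $P$. Require exactly one vertex whose kind has the root role. The solutions are the heaps of the specification with one root. ∎

For the converse translation, suppose that every type $t$ has a field $\bar t$, and that no kind has two out-ports with the same field. Fix sets of fields $P,Q$ and a kind *first*. Figure 1 defines a specification with root *first*. It has one role for each kind $v$ and two roles $t^1,t^2$ for each type $t$.

| role | fields | slots | acyclic |
|---|---|---|---|
| $v$ | $\bar t:\{t^1\}$ for each out-port $t$ | $\{t^2\}.\bar t$ for each in-port $t$ | $\emptyset$ |
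| $t^1$ | $\bar t:\{t^2\}$ | $V.\bar t$ | $P$ |
| $t^2$ | $\bar t:V$ | $\{t^1\}.\bar t$ | $Q$ |

*Figure 1. Translation of a Port System into Role Definitions*

**Lemma 3.** *The specification in Figure 1 is satisfiable iff some wiring has exactly one vertex of kind first, no cycle with all fields in $P$, and no cycle with all fields in $Q$.*

*Proof.* The fields and slots say exactly that the heap arises from a wiring by subdividing each edge of type $t$ with an object of role $t^1$ followed by one of role $t^2$. Every cycle therefore passes through an object that declares $P$ and an object that declares $Q$. ∎

Both of our main lower bounds use the following observation.

**Lemma 4.** *A finite acyclic digraph with in-degrees and out-degrees at most one, and with exactly one vertex of in-degree zero, is a single path.*

*Proof.* Each component is a path, and each path starts at a vertex of in-degree zero. ∎

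## 4 Crossing Declarations

Let $P$ and $Q$ cross. Choose $f\in P\cap Q$, $g\in P\setminus Q$ and $h\in Q\setminus P$. We use no other fields, so the two declarations forbid $\{f,g\}$-cycles and $\{f,h\}$-cycles.

**Example 5.** Let $f$ form the two lists $a_1\to a_2$ and $b_1\to b_2$, and let $g$ and $h$ each form a list of all four objects. The declarations say that each of $g$ and $h$ merges the two $f$-lists without reordering either. Thus $g$ may follow $a_1b_1a_2b_2$ while $h$ follows $a_1a_2b_1b_2$. This heap has the cycle $b_1\xrightarrow{g}a_2\xrightarrow{h}b_1$, which neither declaration forbids.

**Approach.** We run one finite automaton along $g$ and another along $h$. They read two merges of the same pair of words, which is enough to encode the Post correspondence problem.

An instance of that problem is a finite list of pairs $(\alpha_i,\beta_i)_{i\in I}$ of words over an alphabet $\Sigma$ disjoint from $I$. A solution is a nonempty sequence $i_1\dots i_n$ with $\alpha_{i_1}\cdots\alpha_{i_n}=\beta_{i_1}\cdots\beta_{i_n}$. With four new letters, put

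$$\Gamma_1=I\cup\{\triangleright_1,\triangleleft_1\},\qquad \Gamma_2=\Sigma\cup\{\triangleright_2,\triangleleft_2\},$$

$$L_g=\triangleright_2\,\{i\alpha_i\mid i\in I\}^+\,\triangleleft_2,\qquad L_h=\triangleright_2\,\{i\beta_i\mid i\in I\}^+\,\triangleleft_2 .$$

The instance has a solution iff

$$\text{some } u\in\triangleright_1L_g\triangleleft_1 \text{ and } w\in\triangleright_1L_h\triangleleft_1 \text{ have equal projections on } \Gamma_1 \text{ and on } \Gamma_2. \tag{1}$$

Indeed, the first projection determines the sequence of indices and the second determines the concatenated word.

**The port system.** Take nondeterministic automata $A_g$ and $A_h$ for $L_g$ and $L_h$, over the alphabet $I\cup\Gamma_2$. Let them have disjoint sets of states, no empty transitions, and one initial and one final state each.

The types are $1$ and $2$ with field $f$, the states of $A_g$ with field $g$, and the states of $A_h$ with field $h$. Figure 2 lists the kinds, each of which carries a letter. Its middle row gives one kind for each $j\in\{1,2\}$, each $a\in\Gamma_j$, and each pair of transitions $p\xrightarrow{a}p'$ of $A_g$ and $q\xrightarrow{a}q'$ of $A_h$.

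| kind | letter | in-ports | out-ports |
|---|---|---|---|
| *first* | $\triangleright_1$ | none | $1$ and both initial states |
| $(a,p,p',q,q')$ | $a$ | $p$, $q$, and $j$ unless $a=\triangleright_2$ | $p'$, $q'$, and $j$ unless $a=\triangleleft_2$ |
| *last* | $\triangleleft_1$ | $1$ and both final states | none |

*Figure 2. Two Automata Reading Two Merges*

**Lemma 6.** *Statement (1) holds iff some wiring has exactly one vertex of kind first, no $\{f,g\}$-cycle and no $\{f,h\}$-cycle.*

*Proof.* Given $u$ and $w$, create one vertex for each position of each of the two common projections. Join consecutive positions of the $\Gamma_j$-projection by edges of type $j$. Each of $u$ and $w$ orders all the vertices. Join consecutive vertices by $g$-edges in the order of $u$ and by $h$-edges in the order of $w$, and assign kinds and types from accepting runs. This is a wiring. All $f$- and $g$-edges go forward in the first order, and all $f$- and $h$-edges go forward in the second, so there are no forbidden cycles.

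Conversely, take such a wiring. Only the vertex of kind *first* lacks an incoming $g$-edge. By Lemma 4, the $g$-edges form a path through all vertices. It ends in a vertex of kind *last*, and its types form an accepting run of $A_g$. Its letters therefore spell a word $u\in\triangleright_1L_g\triangleleft_1$. In the same way, the $h$-edges form a path through all vertices that spells a word $w\in\triangleright_1L_h\triangleleft_1$.

Fix $j\in\{1,2\}$. Since $u$ contains $\triangleright_j$ exactly once, exactly one vertex with a letter in $\Gamma_j$ lacks an incoming edge of type $j$. By Lemma 4, the edges of type $j$ form one path through all vertices with letters in $\Gamma_j$.

Each edge of this path goes forward along the $g$-path, since otherwise it would close an $\{f,g\}$-cycle. The path therefore spells the $\Gamma_j$-projection of $u$. By the same argument for $h$, it spells the $\Gamma_j$-projection of $w$. ∎

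Satisfiability is recursively enumerable, because heaps are finite. Lemmas 3 and 6 thus give our main lower bound.

**Theorem 7.** *If $\mathcal H$ contains two crossing sets, then $\mathrm{Sat}(\mathcal H)$ is complete for the recursively enumerable problems. This holds already for specifications with three fields, in whose heaps every field is injective.*

Consequently, no logic with decidable finite satisfiability can effectively express all role constraints together with $\mathrm{card}^{=1}\,\mathit{root}$.

## 5 Laminar Declarations

### 5.1 Counter Programs

A *counter program* is a finite automaton with finitely many counters over $\mathbb N$, each of which has an integer *level*. A transition does nothing, increments a counter, decrements a positive counter, or performs a test $\mathrm{zero}(\ell)$. The test passes iff all counters of level at least $\ell$ are zero. The program *succeeds* if it has a run from its initial to its final state with all counters zero at both ends. These are vector addition systems with nested zero tests.

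We write Ackermann for the complexity class $\mathbf F_\omega$, with completeness under primitive recursive reductions.

**Fact 8.** *Success of counter programs is decidable [10] and belongs to Ackermann [11, Corollary VI.5]. It is Ackermann-hard for programs without tests [8, 9].*

**Lemma 9.** *If some $P\in\mathcal H$ contains two distinct fields $f,g$, then $\mathrm{Sat}(\mathcal H)$ is Ackermann-hard.*

*Proof.* Take a program without tests. The types are its states, with field $f$, and its counters, with field $g$. The kind *first* has the initial state as its only port, an out-port. The kind *last* has the final state as its only port, an in-port. Each transition from $p$ to $p'$ is a kind with in-port $p$ and out-port $p'$. It has a further out-port $c$ if it increments $c$, and a further in-port $c$ if it decrements $c$.

Consider a wiring with one vertex of kind *first* and no cycle. By Lemma 4, its $f$-edges arrange all vertices along a path of the automaton from the initial to the final state. Its $g$-edges go forward, and pair the increments of each counter bijectively with later decrements. A path of the automaton admits such a pairing iff the counters stay nonnegative and end at zero. So such a wiring exists iff the program succeeds. Apply Lemma 3 with $Q=P$. ∎

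### 5.2 Building Wirings from Blocks

**Sketch of the construction.** To satisfy one condition, we generate the strongly connected components of its digraph in topological order, and count the out-ports still waiting for an edge. Cycles of smaller conditions stay inside one component, so they can be handled by a subroutine whose counters are empty between components. Conditions with disjoint types need only agree on the number of vertices of each kind.

Fix laminar conditions. Discard those with $T_i=\emptyset$, and add the vacuous condition $0=(\emptyset,T,T)$. Arrange the conditions in a tree with root $0$ so that

- $T_j\subseteq T_i$ and $U_j\subseteq U_i$ whenever $j$ is a child of $i$;
- siblings have disjoint sets of types.

To obtain this tree, insert the conditions in order of decreasing $|T_i|+|U_i|$, each below the deepest earlier condition with which it shares a type.

An *$i$-fragment* is a fragment with edge types in $T_i$ that satisfies $i$ and all descendants of $i$. An *$i$-block* is either

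- a single vertex with kind in $X_i$ and no edges, or
- a fragment with edge types in $T_i$ and no kinds in $X_i$, whose restriction to edges with types in $T_j$ is a $j$-fragment for every child $j$ of $i$.

**Lemma 10.** *A fragment with edge types in $T_i$ is an $i$-fragment iff its vertices can be partitioned into a sequence of sets that induce $i$-blocks, so that every edge between different sets goes forward and has its type in $T_i\setminus U_i$.*

The *profile* of a fragment is the pair $(n,m)\in\mathbb N^V\times\mathbb N^T$ counting its vertices and edges. The procedure in Figure 3 generates the profiles of $i$-fragments. For a condition $i$ of depth $\delta$ in the tree, it uses the following vectors of counters.

| counters | purpose | level |
|---|---|---|
| $n_i,\ m_i$ | output profile | $2\delta$ |
| $z_i$ | free out-ports of earlier blocks | $2\delta+1$ |
| $x_i,\ y_i$ | free in-ports and out-ports of the current block | $2\delta+2$ |

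The macro `new(v)` increments $n_i[v]$, adds $\mathrm{in}(v)$ to $x_i$, and adds $\mathrm{out}(v)$ to $y_i$. A `loop` repeats its body any number of times.

```
Gen(i):
   loop {
1    either { choose v in X_i; new(v) }
2    or     { for each child j: Gen(j)
3             loop { choose v in V \ X_i; new(v);
                     for each child j: n_j[v]-- }
4             loop { choose t in T_i; x_i[t]--; y_i[t]--; m_i[t]++;
                     if t is in T_j for a child j: m_j[t]-- } }
5    loop { choose t in T_i \ U_i; z_i[t]--; x_i[t]--; m_i[t]++ }
6    loop { choose t in T; either { x_i[t]-- } or { y_i[t]--; z_i[t]++ } }
7    zero(2δ+2)
   }
8  loop { choose t in T; z_i[t]-- };  zero(2δ+1)
```

*Figure 3. Generating the Profiles of $i$-Fragments*

**Lemma 11.** *Start $\mathrm{Gen}(i)$ with all counters of level greater than $2\delta$ equal to zero. Its terminating runs have exactly the following effects: the profile of some $i$-fragment is added to $(n_i,m_i)$, and all other counters are unchanged.*

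A fragment with profile $(n,m)$ is a wiring iff

$$\sum_v n[v]\,\mathrm{in}(v)=m=\sum_v n[v]\,\mathrm{out}(v).$$

After $\mathrm{Gen}(0)$, a counter program can check these equations and the count requirements. It empties $n_0$ and $m_0$ while accumulating the two sides of each constraint in fresh counters of level $0$. It then decrements the two sides together, and may discard a surplus on the larger side of an inequality. The requirement that all counters end at zero completes the check.

Each procedure is called from one place, so inlining gives a program of polynomial size when numbers are written in unary. Fact 8 now yields the following.

**Proposition 12.** *The wiring problem for laminar conditions belongs to Ackermann.*

### 5.3 The Classification

When every declaration has at most one field, the fields can be wired independently. Each then forms the graph of a partial function, whose role counts are described by a context-free grammar.

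**Lemma 13.** *If all members of $\mathcal H$ have at most one element, then $\mathrm{Sat}(\mathcal H)$ is NP-complete.*

Theorem 7, Proposition 12 and Lemmas 2, 9 and 13 together give the classification.

**Theorem 14.** *Let $\mathcal H$ be a finite family of finite sets of fields. Then $\mathrm{Sat}(\mathcal H)$ is*

1. *NP-complete, if no member of $\mathcal H$ has more than one field;*
2. *Ackermann-complete, if $\mathcal H$ is laminar and some member has at least two fields;*
3. *undecidable, if $\mathcal H$ is not laminar.*

*The upper bounds in 1 and 2 also hold when $\mathcal H$ is part of the input.*

## 6 Adding Acyclicity to $RL^2$

We now replace fields and slots by an arbitrary $C^2$ sentence $\varphi$, which covers all of $RL^2$. For unary predicates $A_i$ and binary predicates $E_i$, consider

$$\varphi\ \wedge\ \bigwedge_{i=1}^k\,[A_i\Rightarrow \mathrm{acyclic}(E_i)]. \tag{2}$$

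The $i$-th conjunct says that no object in $A_i$ lies on an $E_i$-cycle. The sentence $\varphi$ may define $A_i$ and $E_i$ by arbitrary formulas.

A relation *joins* distinct objects $a,b$ if it contains $(a,b)$ or $(b,a)$. A structure is *$d$-laminar* if

- **(L1)** each object is joined by $E_1\cup\dots\cup E_k$ to at most $d$ others;
- **(L2)** for all $i,j$, either $E_i\subseteq E_j$, or $E_j\subseteq E_i$, or no two objects are joined by both $E_i$ and $E_j$.

**Approach.** We extract from a model a wiring that contains all the $E_i$. The kinds record enough information for *every* wiring meeting simple count requirements to extend to a model. The colouring technique is due to Pratt-Hartmann [5].

**Normal form.** We try all ways of choosing an alternative in (L2) for each pair $i,j$. Fix one. Add to $\varphi$ the chosen alternatives, (L1), and $\forall x\,(A_i(x)\Rightarrow\neg E_i(x,x))$ for each $i$. The standard Scott normal form construction [5, Lemma 1] produces, in polynomial time, a sentence

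$$\psi=\forall x\,\psi_1\ \wedge\ \forall x\forall y\,(x=y\vee\psi_2)\ \wedge\ \bigwedge_j\forall x\,\exists^{=C_j}y\,(x\ne y\wedge w_j(x,y))$$

in a larger vocabulary, where $\psi_1(x)$ and $\psi_2(x,y)$ are quantifier-free and the $w_j$ are binary predicates. It implies $\varphi$, and every model of $\varphi$ with more than $\max_jC_j$ objects expands to a model of $\psi$. We check smaller structures by enumeration. We also conjoin to $\psi_2$ the quantifier-free parts of the chosen alternatives in (L2).

A *1-type* is the complete atomic description of an object, and a *2-type* is that of two distinct objects $x,y$. A 2-type is *legal* if it satisfies $\psi_1$ at both objects and $\psi_2$ in both directions. Say that $x$ *uses* $y\ne x$ if some $w_j(x,y)$ holds or some $E_i$ joins them. A 2-type is *silent* if neither object uses the other. In a model of $\psi$, every object uses fewer than $K=1+d+\sum_jC_j$ others.

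A *palette* is a nonempty finite set of *colours*. Each colour has a 1-type satisfying $\psi_1$ and is marked *single* or *common*. For any two common colours, possibly equal, there must be a legal silent 2-type with their 1-types. An *entry* for colour $c$ is a pair $(\tau,c')$, where $\tau$ is a legal 2-type that gives $x$ the 1-type of $c$ and $y$ the 1-type of $c'$. We call $c'$ the colour of the entry.

**Definition 15 (Star).** For a palette with $N$ colours, a *star* of colour $c$ consists of two multisets of entries for $c$, called *links* and *extras*, such that:

- **(S1)** There are at most $K+N$ entries. For each $j$, exactly $C_j$ of them contain $w_j(x,y)$.
- **(S2)** No link has colour $c$. In no extra does $y$ use $x$.
- **(S3)** Every single colour other than $c$ is the colour of exactly one entry.
- **(S4)** If $c$ is single, there are no extras. If $c$ is common, the links have distinct colours and at most $K$ entries have common colours.

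**The wiring instance of a palette.** The kinds are the stars, and the ports are their links. A link $(\tau,c')$ at colour $c$ connects to a link $(\tau^{-1},c)$ at colour $c'$, where $\tau^{-1}$ exchanges $x$ and $y$. Each such pair of links defines a type. Its two halves differ, since $c\ne c'$.

We must choose which half is the out-port. For each $E_i$ that joins $x$ and $y$ in $\tau$, consider the nonempty set of directions in which it holds. By (L2) these sets form a chain, so they have a common direction. We orient the type in that direction, or arbitrarily if no $E_i$ joins $x$ and $y$.

Let $T_i$ contain the types in which $E_i$ joins the two objects, and $U_i$ those in which it holds in both directions. Let $X_i$ contain the stars whose colour has $A_i$ in its 1-type. These conditions are laminar by (L2). We require exactly one vertex of each single colour and at least $3K$ vertices of each common colour.

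**Lemma 16.** *Let $\psi$ have $s$ predicate symbols. Then $\psi$ has a finite model satisfying the acyclicity constraints of (2) iff the wiring instance of some palette with at most $3K^3 2^s$ colours has a solution.*

There are at most doubly exponentially many such instances, each of at most doubly exponential size, and Proposition 12 applies to each. For the lower bound, the fields and slots of Lemma 9 are expressible in $C^2$, and we take $k=1$, $E_1=f\cup g$ and $d=3$.

**Theorem 17.** *Given a formula (2) and a number $d$, it is Ackermann-complete to decide whether the formula has a finite $d$-laminar model.*

By the construction of Theorem 7, omitting (L2) makes this problem undecidable already for $k=2$ and $d=6$.

## 7 Further Remarks

This section explains why Theorem 14 excludes identities, why nested zero tests appear in its proof, and why it counts roots.

### 7.1 Identities Can Create Crossings

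**Proposition 18.** *With identities, satisfiability is undecidable even when the only declared sets are two disjoint pairs $\{f,g\}$ and $\{f',h'\}$.*

*Proof.* Take the specification of Theorem 7 with $P=\{f,g\}$ and $Q=\{f,h\}$. Each role has at most one $f$-slot. Give every role with an $f$-slot the field $f'{:}R$. Give every role with an $f$-field the slot $R.f'$ and the identity $f.f'$. These additions say exactly that $f'$ is the inverse of $f$. Introduce the inverse $h'$ of $h$ in the same way. Declaring $\{f',h'\}$ acyclic is then equivalent to declaring $Q$ acyclic. ∎

For this reason (L2) refers to the pairs of objects joined, and not to the names of fields.

### 7.2 Nested Declarations Perform Zero Tests

**Proposition 19.** *Success of counter programs with tests reduces in polynomial time to satisfiability of specifications without identities whose declared sets form a chain.*

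*Proof.* Extend the port system of Lemma 9. For each counter $c$, add a type $c'$ with a new field $h_c$. Give each decrement of $c$ an out-port $c'$ and each increment of $c$ an in-port $c'$. Apply Figure 1 with $P=Q=\{f,g\}$. In addition, let the role of each transition $\mathrm{zero}(\ell)$ declare

$$\{f,g\}\cup\{h_c\mid c\text{ has level at least }\ell\}.$$

As before, a heap describes a run that is successful except possibly for its tests. Suppose that $c$ is positive where it is tested. Then more increments than decrements of $c$ precede the test, so some $h_c$-edge of the wiring leads from after the test to before it. With the $f$-path, it closes a forbidden cycle through the test.

Conversely, take a successful run, pair its increments with later decrements by $g$-edges, and use the reversed pairs as $h_c$-edges. No pair for $c$ spans a point where $c$ is zero. Hence no edge with a field declared by a test returns from after that test to it or to an earlier vertex. The test therefore lies on no forbidden cycle. ∎

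### 7.3 Allowing Several Roots

We use the following result of Dong [13, Lemmas 3.6 and 3.7 and Theorem 3.9, with $I=J$ the full index set], which builds on Einsiedler, Mouat and Tuncel [14]. For fixed $k$, it is decidable whether a homogeneous linear system over $\mathbb Z[Z_1^{\pm1},\dots,Z_k^{\pm1}]$ has a solution whose components are all nonzero and have nonnegative coefficients.

**Proposition 20.** *For every finite $\mathcal H$, the variant of $\mathrm{Sat}(\mathcal H)$ that asks for at least one root object is decidable.*

*Proof.* Apply Lemma 2, with conditions $1,\dots,k$. Let $\varepsilon(v)\in\{0,1\}^k$ have $i$-th coordinate $1$ iff $v\in X_i$. By ordering strongly connected components, a wiring satisfies the conditions iff its vertices have positions $\pi(a)\in\mathbb Z^k$ such that

$$\pi_i(b)\ge\pi_i(a)+\varepsilon_i(v)$$

for every edge with type in $T_i$ from a vertex $a$ of kind $v$ to a vertex $b$.

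Let $\mu_v$ be the sum of the monomials $Z^{\pi(a)}$ over the vertices $a$ of kind $v$. Route each edge of type $t$ from $\pi(a)+\varepsilon(v)$ to $\pi(b)$ in unit steps, never decreasing a coordinate $i$ with $t\in T_i$. Recording the starting points of the steps gives polynomials $\lambda_{t,i},\lambda'_{t,i}$ with nonnegative coefficients such that, for every $t$,

$$\sum_v\bigl(\mathrm{in}(v)[t]-\mathrm{out}(v)[t]\,Z^{\varepsilon(v)}\bigr)\mu_v=\sum_i(Z_i-1)\lambda_{t,i}+\sum_{i:\,t\notin T_i}(Z_i^{-1}-1)\lambda'_{t,i}.$$

Conversely, a solution with nonnegative coefficients gives positioned vertices and, for each $t$, a finite integer flow from the shifted out-ports to the in-ports. Decomposing these flows into paths and cycles yields a wiring that satisfies the inequalities.

It remains to try each choice of the nonzero unknowns that includes $\mu_v$ for some root kind $v$, and to apply the cited result. ∎

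## 8 Further Related Work

The closest results are those of Charatonik and Witkowski [6]. They show that finite satisfiability of $C^2$ with one linear order is equivalent to reachability in vector addition systems, and that two orders make it undecidable. Their upper bound covers one acyclicity constraint imposed on all objects, without a degree bound. Theorem 17 assumes bounded degree, but allows any number of laminar constraints, each imposed on a chosen set of objects.

Their undecidability theorem allows arbitrary $C^2$ formulas about the two orders, whereas role constraints cannot test an order at all. Theorem 7 shows that two orders give undecidability even when they occur only in the clauses $f(x,y)\vee g(x,y)\Rightarrow x<_1y$ and $f(x,y)\vee h(x,y)\Rightarrow x<_2y$, and everything else is fields, slots and one root.

Undecidability is also known for two-variable logic with transitive closure [17], for several transitive-closure logics used in shape analysis [18], and for logics that combine converse, nominals, counting and fixpoints [7]. The use of a nominal and recursion to force a spanning path goes back at least to Bonatti and Peron [7]. Decidable logics with forests or restricted reachability appear in [15, 16]. For role constraints and their relatives, Kuncak and Rinard proved undecidability of entailment [19]. They also showed that spatial conjunction of formulas with nested quantifiers makes two-variable logic undecidable [20]. We know of no earlier classification by the overlap of acyclicity declarations.

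Several of our tools are borrowed. Statement (1) is the classical encoding of Post's problem as an intersection of two-tape automata [21]. Pairing increments with later decrements is the usual encoding of counter runs, used for $C^2$ in [6]. Atig and Ganty [22] simulate a bounded nesting of calls by nested zero tests. The proof of Lemma 16 combines the colourings of [5] with the three-part choice of witnesses of Grädel, Kolaitis and Vardi [23].

## 9 Conclusions

The embedding of role constraints into a decidable logic cannot be extended to all acyclicities over finite heaps with one root. For definitions without identities, a family of permitted declarations preserves decidability exactly when it is laminar, and a single declaration with two fields already makes the problem Ackermann-hard. Laminar constraints of bounded degree can be added to all of $RL^2$ at the same complexity. We leave open whether the degree bound in Theorem 17 can be removed.

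## A Appendix: Correctness of the Upper Bounds

**Proof of Lemma 10.** Given an $i$-fragment, list the strongly connected components of the digraph of $i$ in topological order. An edge with type in $U_i$ has both ends in one component, and all edges between components go forward. A vertex with kind in $X_i$ lies on no cycle, so it forms a component by itself and has no loop. Each other component inherits the conditions below $i$, and is therefore an $i$-block.

Conversely, suppose that the partition exists. Every cycle in the digraph of $i$ stays within one block. The same holds for each descendant of $i$, because its digraph is a subgraph of that of $i$. Every $i$-block satisfies $i$ and its descendants, so the whole fragment does. ∎

**Proof of Lemma 11.** We use induction from the leaves of the tree. Counters of level greater than $2\delta+2$ change only inside calls to children, which restore them. The induction hypothesis therefore applies at every call. The outputs $n_j,m_j$ of the children have level $2\delta+2$. By line 7, they are zero at the start and end of each outer iteration, and so are $x_i$ and $y_i$.

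*Every run yields a fragment.* We show that each outer iteration appends an $i$-block to a sequence as in Lemma 10. Between iterations, $z_i$ counts the free out-ports of the fragment built so far, and its profile has been added to $(n_i,m_i)$.

Line 1 creates a block with one vertex. In the other branch, line 2 produces the profile of a $j$-fragment $G_j$ for each child $j$. Because line 7 passes, line 3 creates exactly as many vertices of each kind as each $G_j$ has. For the same reason, line 4 chooses each $t\in T_j$ exactly as often as it occurs in $G_j$.

Identify the vertices of each $G_j$ with the vertices created in line 3, preserving kinds, and take the union of the edges. No port is occupied twice, because the sets $T_j$ are disjoint. For each type in $T_i$ that belongs to no child, add arbitrarily as many edges as line 4 chose. The decrements of $x_i$ and $y_i$ guarantee enough ports. The result is an $i$-block.

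In either branch, $x_i$ and $y_i$ now count the free ports of the new block. Each step of line 5 adds an edge with type in $T_i\setminus U_i$ from an earlier block to the new one. Lines 6 and 7 clear $x_i$ and move all of $y_i$ to $z_i$, which restores the invariant. Line 8 clears $z_i$. By Lemma 10, the final fragment is an $i$-fragment.

*Every fragment yields a run.* Decompose an $i$-fragment by Lemma 10, and perform one outer iteration for each block. For a vertex with kind in $X_i$, use line 1. For any other block, let each child $j$ generate the profile of the block's restriction to $T_j$, and list the vertices and edges of the block in lines 3 and 4. In line 5, list the edges that enter the block from earlier blocks. Run lines 6 and 8 until the counters they decrement are empty. Every decrement accounts for an existing vertex, edge or port, so none blocks, and all tests pass. ∎

**Proof of Lemma 13.** *Hardness.* We reduce from exact cover by nonempty sets. For each element $u$, the root has a field $f_u$ whose permitted targets are the sets containing $u$. Each set $S$ is a role with no fields and with a slot $\{\mathit{root}\}.f_u$ for every $u\in S$. The heaps with one root correspond to the exact covers. No acyclicity is used.

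*Membership.* No constraint relates two different fields. Hence a heap with role counts $n\in\mathbb N^R$ exists iff, for each field $f$ separately, objects with these counts admit $f$-edges meeting all constraints on $f$.

Fix $f$. Each component of the $f$-graph is either a tree directed towards an object without the field $f$, or a cycle with such trees attached. Call a role *free* if it does not declare $\{f\}$. Exactly the free roles may occur on cycles. Say that $r'$ *fits* a slot $S.f$ of $r$ if $r'\in S$ and $r'$ has a field $f{:}S'$ with $r\in S'$.

Consider the following grammar with terminals $R$ and start symbol $H$. The indices $j,l$ range over the $f$-slots of $r$.

- $A_r\to r\prod_l B_{r,l}$.
- $B_{r,j}\to A_{r'}$, if $r'$ fits slot $j$ of $r$.
- $C_{s,r}\to r\,\bigl(\prod_{l\ne j}B_{r,l}\bigr)\,C_{s,r'}$, if $s,r,r'$ are free and $r'$ fits slot $j$ of $r$.
- $C_{s,r}\to r\prod_{l\ne j}B_{r,l}$, if $s,r$ are free and $s$ fits slot $j$ of $r$.
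- $H\to HA_r$ if $r$ has no field $f$; $\ H\to HC_{s,s}$ if $s$ is free; and $H\to\epsilon$.

The symbol $A_r$ lists the roles in a tree with top role $r$. The symbol $C_{s,s}$ walks backwards once around a cycle from an object of role $s$, listing the attached trees as it goes. The letter counts of the generated words are thus exactly the role counts admissible for $f$.

The grammar has polynomial size. By [12], the set of letter counts of a context-free grammar is defined by an existential Presburger formula computable in polynomial time. Conjoin these formulas for all fields with $n[\mathit{root}]=1$. Satisfiability of existential Presburger formulas is in NP. ∎

**Proof of Lemma 16.** *From a model to a wiring.* Call two objects *mutual* if each uses the other. The graph of mutual pairs has degree less than $K$. A greedy colouring with $K^2$ colours therefore separates any two objects at distance one or two in this graph. Refine the colouring by 1-types, and split every class with fewer than $3K$ objects into singletons. Mark the singleton classes single and the others common. There are at most $3K^32^s$ colours.

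Between distinct common classes of sizes $p,q$, at most $(K-1)(p+q)<pq$ pairs are not silent. Within a common class of size $p$, at most $(K-1)p<p(p-1)/2$ unordered pairs are not silent. So the required silent 2-types exist, and the colours form a palette.

*Link* distinct objects $a,b$ if they are mutual, or both are single, or one is single and uses the other. Give the star of $a$ one link for each object $b$ linked to $a$. If $a$ is common, give it one extra for each unlinked $b$ that is single or is used by $a$. In both cases the entry consists of the 2-type of $(a,b)$ and the colour of $b$. We check Definition 15.

- Every object used by $a$ contributes an entry, and every entry comes from an object that is single or is used by $a$. This gives (S1) and the numerical bound in (S4).
- Linked objects are mutual or include a single object, so their colours differ. If the object $b$ of an extra used $a$, then $a$ and $b$ would be linked. This gives (S2).
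- Every single object other than $a$ contributes exactly one entry, which gives (S3).
- Single objects have no extras. The common objects linked to a common object are mutual with it, so their colours are distinct. This completes (S4).

The linked pairs form a wiring that meets the count requirements. Every pair joined by $E_i$ is mutual, so the digraph of condition $i$ is $E_i$ without its loops. Hence the wiring satisfies all conditions.

*From a wiring to a model.* Take the vertices as objects, and give each the 1-type of its colour. We assign 2-types in four steps.

1. By (S2) the wiring has no loops. Two vertices share at most one edge, by (S4) if one is common and by (S3) if both are single. Give each adjacent pair the 2-type specified by its edge.
2. For each extra $(\tau,c')$ of a vertex $a$ with $c'$ single, assign $\tau$ to $(a,b)$, where $b$ is the vertex of colour $c'$. By (S3) this pair has no edge and corresponds to no other entry of $a$. By (S4), $b$ has no extras.
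3. Divide each common class into parts $0,1,2$ of at least $K$ vertices each. Let $a$ lie in part $p$. For its extras of a common colour $c'$, choose distinct vertices in part $p+1 \bmod 3$ of class $c'$ that are not adjacent to $a$, and assign the 2-types of these extras. There are enough such vertices, because $a$ has at most $K$ entries of colour $c'$. No pair is chosen from both ends, because $p+2\not\equiv p \pmod 3$.
4. By (S3), every pair containing a single vertex now has a 2-type. Give each remaining pair a legal silent 2-type, as provided by the palette.

All 1-types satisfy $\psi_1$ and all 2-types are legal. A vertex $a$ does not use its partner in a silent pair. By (S2), it also does not use a partner whose extra was assigned to their pair. The $w_j$-successors of $a$ other than $a$ itself therefore correspond exactly to the entries of $a$ that contain $w_j(x,y)$. By (S1), the structure satisfies $\psi$.

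No $E_i$ joins a pair assigned in steps 2–4, since each object of such a pair would use the other. So $E_i$ without its loops is the digraph of condition $i$. As $\psi$ also excludes $E_i$-loops at objects in $A_i$, no object in $A_i$ lies on an $E_i$-cycle. ∎
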